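# Asymptotics of Nuclear Norm Matrix Completion on Arbitrary Sampling Patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard way to fill in a partially observed matrix is to fit row and column embeddings under an $\ell_2$ penalty, which amounts to penalizing the nuclear norm. In applications such as panel data, whole regions of the matrix can never be observed, and the behaviour of the estimator there has been understood only in special cases. In this paper we solve its limiting problem in closed form for every sampling pattern. Under exchangeability assumptions, a solution is the true matrix multiplied entrywise by $\min\{1,b_j/a_i\}$, where $(a,b)$ solves an isotonic regression determined by the pattern and the penalty weights. We prove convergence to this solution on an explicit set of entries, which is the whole matrix under staggered adoption. The estimator is consistent exactly when the pattern is connected and satisfies Hall's marriage condition. Penalizing each embedding in proportion to its number of observations gives consistency on every connected pattern with degrees bounded below, and no other continuous function of the degrees does so. We also give exact finite-sample solutions for rank one matrices on any pattern, and for matrices of any rank on staircase patterns.

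## 1 Introduction

Matrix completion methods [7, 20] estimate a matrix $M\in\mathbb R^{m\times n}$ from noisy observations $Y_{ij}$ on a set $\Omega$ of its entries. They are used to predict ratings and links, and to impute the outcomes which treated units would have had without treatment [2]. A common approach learns embeddings $f_i,g_j\in\mathbb R^d$ by minimizing

$$
\frac1{\rho mn}\sum_{(i,j)\in\Omega}\ell(\langle f_i,g_j\rangle,Y_{ij})+\frac\lambda2\Big(\frac1m\sum_i c_i\|f_i\|^2+\frac1n\sum_j c'_j\|g_j\|^2\Big),\tag{1}
$$

and reports $\widehat X_{ij}=\langle \hat f_i,\hat g_j\rangle$. Here $\rho$ is the sampling rate and $c_i,c'_j$ are positive weights. Among all factorizations of a matrix $X$, the smallest value of the penalty is $\lambda P(X)$, where

$$
P(X)=(mn)^{-1/2}\big\|\mathrm{diag}(c_i)^{1/2}\,X\,\mathrm{diag}(c'_j)^{1/2}\big\|_*\tag{2}
$$

and $\|\cdot\|_*$ is the nuclear norm [20]. Unit weights give the usual nuclear norm estimator. If stochastic gradient descent samples an observed entry and shrinks only the two embeddings involved, the weights are proportional to the numbers of observations in each row and column [18].

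Most recovery guarantees for (1) require that every entry can be sampled, or that $\Omega$ closely resembles a uniformly random set. Many patterns have structural zeros instead. For example, a unit which adopts a treatment is never again observed untreated. This leaves three questions. On which patterns is $\widehat X$ consistent? What does it converge to on the others? Can a choice of weights make it consistent on all of them?

In this paper we address these questions through a calculation which is easiest to see when $M$ is the all-ones matrix. Write $\|f_i\|^2=1/a_i$ and $\|g_j\|^2=b_j$. By the Cauchy–Schwarz inequality, fitting the observations requires

$$
a_i\le b_j\quad\text{for all }(i,j)\in\Omega .
$$

These constraints are also sufficient. The vectors $f_i=a_i^{-1}\mathbf 1_{[0,a_i]}$ and $g_j=\mathbf 1_{[0,b_j]}$ in $L^2(\mathbb R_+)$ have the prescribed norms, and

$$
\langle f_i,g_j\rangle=\min\{1,\,b_j/a_i\}.\tag{3}
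$$

Nuclear norm minimization therefore reduces to an isotonic regression on the bipartite graph $\Omega$.

We show that the factor (3) also describes the bias of (1) for exchangeable matrices of any rank, observed with noise on a sparse random pattern (Theorem 4). This gives a necessary and sufficient condition for consistency (Theorem 5), and singles out frequency weighting among all rules based on degrees (Theorem 6). For matrices of finite rank the embedding dimension may grow arbitrarily slowly, so our results include the non-convex regime $d\ll\min(m,n)$.

### 1.1 Related works

**Non-uniform sampling:** Salakhutdinov and Srebro [18] introduced frequency weights, along with powers of them. Negahban and Wainwright [17] proved recovery guarantees for these weights when rows and columns are sampled independently, and Klopp [16] treated sampling probabilities which are bounded below. Foygel et al. [13] allow arbitrary sampling distributions and propose smoothed weights. Their bounds concern the risk under the sampling distribution, so they do not cover structural zeros.

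**Structured patterns:** Bhojanapalli and Jain [6] study regular patterns with a large spectral gap. Chatterjee [9] shows that a sequence of patterns allows stable recovery of *all* bounded low rank matrices exactly when its limiting graphons are nonzero almost everywhere. Cosse and Demanet [11] observe that the nuclear norm can fail on identifiable rank one instances, and use a stronger relaxation. Capponi and Stojnic [8] compute phase transitions for a single missing block. Athey et al. [2] proposed the nuclear norm estimator for staggered adoption (see Remark 2), and Choi and Yuan [10] analyze it when few entries are missing. Other works design different estimators for missing blocks [3, 21, 22]. We are not aware of an earlier formula for the bias of (1) on general patterns, or of a matching criterion for consistency.

**Population limits and isotonic regression:** Davison [12] expresses the limit of $\ell_2$ regularized network embeddings as a problem over kernels with a sampling-weighted trace penalty, and we use the same formulation. That analysis requires pairwise sampling weights bounded away from zero, which makes the limiting risk strictly convex. The level-set argument in Proposition 1 is of a classical type in isotonic regression and load balancing [5, 15], and the concave majorant in Theorem 7 is that of Grenander [14]. Lemma 3 quantifies the known fact that weak convergence and convergence of trace norms together imply trace norm convergence [19]. Staircase completion in the dual (operator) norm goes back to Arveson [1].

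## 2 Framework and assumptions of analysis

We let $n\to\infty$, with $m,\rho,\lambda$ and $d$ depending on $n$. The matrix $\widehat X$ comes from any measurable choice of global minimizer of (1). For $m\times n$ matrices we write

$$
|X|_2=(mn)^{-1/2}\|X\|_F,\qquad |X|_*=(mn)^{-1/2}\|X\|_* .
$$

Thus $|\widehat X-M|_2$ is the root mean squared error, and $|X|_2\le|X|_*$.

**Assumption 1.** We have $M_{ij}=\langle u_i,v_j\rangle$, where $(u_i)$ and $(v_j)$ are independent i.i.d. sequences in $\mathbb R^r$, or in $\ell_2$ if $r=\infty$. Their laws are fixed and have finite second moments, and $M_{11}$ is not almost surely zero. Moreover, either

- a) $\ell(z,Y)=(z-Y)^2/2$ and $Y_{ij}=M_{ij}+\varepsilon_{ij}$, where the noise is i.i.d. with a fixed centered sub-Gaussian law, independently of the factors; or
- b) $\ell(z,Y)=\log(1+e^z)-Yz$, the variable $M_{11}$ is bounded, and given the factors the $Y_{ij}$ are independent Bernoulli variables with means $(1+e^{-M_{ij}})^{-1}$.

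**Assumption 2.** Rows and columns have independent types $x_i\sim\mu$ and $y_j\sim\nu$ in $[0,1]$. Given the types, each $(i,j)$ belongs to $\Omega$ independently with probability $\rho W(x_i,y_j)$. The types and $\Omega$ are independent of the factors and $Y$. The function $W\ge0$ is fixed, bounded and measurable, with $\iint W\,d\mu\,d\nu=1$. The degree functions

$$
w(x)=\int W(x,y)\,d\nu(y),\qquad w'(y)=\int W(x,y)\,d\mu(x)
$$

are positive almost everywhere, and $D:=\rho\min(m,n)\gg\log(m+n)$.

**Assumption 3.** There are measurable functions $c,c'$, bounded above and away from zero, such that $\max_i|c_i-c(x_i)|$ and $\max_j|c'_j-c'(y_j)|$ are $o_p(1)$. We have $\lambda\to0$ and $\lambda\sqrt D\to\infty$. Either $d\ge\min(m,n)$, or $r<\infty$ and $d\to\infty$.

Multiplying the weights on either side by a constant only rescales $\lambda$. We may therefore assume that $dp=c\,d\mu$ and $dq=c'\,d\nu$ are probability measures.

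**Remark 1.** No regularity is imposed on the *pattern* $E=\{W>0\}$. By [9], some restriction on $M$ is needed for recovery when $E^c$ has positive measure. Ours is that the factors are independent of the types. Theorems 2 and 3 are deterministic and do not use this restriction.

A pair of measurable sets $(S,T)$ is *closed* if $E\cap(S\times T^c)$ is null, so that rows in $S$ are only observed on columns in $T$. The pattern is *connected* if $\mu(S)\in\{0,1\}$ whenever $(S,T)$ and $(S^c,T^c)$ are both closed. *Hall's condition* is

$$
p(S)\le q(T)\quad\text{for every closed pair }(S,T).\tag{H}
$$

Equivalently, the two sides of any unobserved rectangle have total weight at most one.

## 3 Theoretical results

We first solve a population version of the problem, and then transfer the solution to $\widehat X$. Let $K(u,v)=\langle u,v\rangle$, and let $\|K\|_*\in(0,\infty)$ be its nuclear norm as an integral operator under the laws of $u_1$ and $v_1$. The population problem is

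$$
\text{minimize }\|X\|_*\quad\text{subject to}\quad X(x,u;y,v)=K(u,v)\ \text{ a.e. on }\{(x,y)\in E\},\tag{4}
$$

where the norm is taken under $p\otimes\mathrm{law}(u_1)$ and $q\otimes\mathrm{law}(v_1)$. We will reduce it to the following problem over measurable functions $a,b$ with values in $(0,\infty)$:

$$
J^*=\min\Big\{\frac12\int\frac{dp}{a}+\frac12\int b\,dq\ :\ a(x)\le b(y)\text{ a.e. on }E\Big\}.\tag{5}
$$

**Proposition 1.** *Problem (5) has a unique solution $(a,b)$ up to null sets. It has the following properties.*

1. *Almost everywhere, $a(x)=\operatorname{ess\,inf}_{y:(x,y)\in E}b(y)$ and $b(y)=\operatorname{ess\,sup}_{x:(x,y)\in E}a(x)$.*
2. *For each $t>0$, the pair $(\{a>t\},\{b>t\})$ maximizes $p(S)-t^2q(T)$ over closed pairs.*
3. *If (H) holds then $a=b=1$ and $J^*=1$. Otherwise $J^*<1$.*

From now on $(a,b)$ denotes this solution, and we define the shrinkage factor

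$$
R(x,y)=\min\{1,\ b(y)/a(x)\}.
$$

Problem (4) can have several solutions, so we need to describe where they agree. Call $(x,y)\in E$ *$\epsilon$-tight* if $b(y)\le(1+\epsilon)a(x)$. A *walk* is a sequence $x=x_0,y_0,x_1,\dots,x_L,y_L=y$ whose consecutive row–column pairs, its *steps*, lie in $E$.

We say $(x,y)$ is *linked* if it lies in $E$, or if there is an $L\ge1$ with the following property. For every $\epsilon>0$, a set of intermediate points of positive measure gives walks in which all steps but at most one are $\epsilon$-tight. We write $\Lambda$ for the set of linked pairs. On a finite graph, two vertices are linked if they are joined by a walk with at most one step on which $a\ne b$.

### 3.1 Solutions of the completion problem

**Theorem 1.** *For every pattern, the kernel $R(x,y)K(u,v)$ solves (4), and the minimum is $J^*\|K\|_*$. Every solution agrees with it almost everywhere on $\Lambda$. If $E$ is connected and (H) holds, then $K$ is the only solution.*

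For matrices of rank one, the same formula is exact at every sample size.

**Theorem 2.** *Let $M=uv^\top$, where $u,v$ are unit vectors without zero entries, and let $\Omega$ meet every row and column. Let $(a,b)$ solve (5) with $E=\Omega$, $p_i=u_i^2$ and $q_j=v_j^2$. Then*

$$
X^*_{ij}=M_{ij}\min\{1,b_j/a_i\}
$$

*has the smallest nuclear norm among matrices equal to $M$ on $\Omega$. Its nuclear norm is $J^*$, and its rank is the number of distinct values of $a$. All minimizers agree at an entry if and only if that entry is linked.*

On staircase patterns we can allow arbitrary factors of any rank, by replacing the order on the real line with the order on positive definite matrices.

**Theorem 3.** *Let $M_{ij}=u_i^\top v_j$ with $u_i,v_j\in\mathbb R^r$, and let $\Omega=\{(i,j):j\le t_i\}$. Suppose that $\{u_i:t_i=n\}$ and $\{v_j:j\le\min_i t_i\}$ both span $\mathbb R^r$. Then the smallest nuclear norm of a matrix equal to $M$ on $\Omega$ is*

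$$
\min_{B_1\succeq\dots\succeq B_n\succ0}\ \frac12\sum_i u_i^\top B_{t_i}^{-1}u_i+\frac12\sum_j v_j^\top B_jv_j .\tag{6}
$$

*The minimizers are exactly the matrices $X_{ij}=u_i^\top B_{t_i}^{-1}B_{\max(j,t_i)}v_j$ for which $(B_j)$ solves (6).*

Proposition 1 is proved in Appendix A, and Theorems 1–3 in Appendix B.

### 3.2 Guarantees on the learned matrix

Call $E$ *nested* if its sections $\{y:(x,y)\in E\}$ are totally ordered by inclusion.

**Theorem 4.** *Under Assumptions 1–3, $P(\widehat X)\to J^*\|K\|_*$ in probability, and*

$$
\frac1{mn}\sum_{i,j:\,(x_i,y_j)\in\Lambda}\big(\widehat X_{ij}-R(x_i,y_j)M_{ij}\big)^2=o_p(1).
$$

*If almost every pair is linked, as is the case when $E$ is nested, then*

$$
\big|\widehat X-\big(R(x_i,y_j)M_{ij}\big)_{ij}\big|_*=o_p(1).
$$

The factor $R$ does not depend on the rank, the law of the factors, the noise or the loss. For fixed weights, it depends on $W$ only through its support.

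**Theorem 5.** *Suppose that Assumptions 1–3 hold.*

1. *If $E$ is connected and (H) holds, then $|\widehat X-M|_*=o_p(1)$.*
2. *If (H) fails, there is $\delta>0$ such that $\mathbb P(|\widehat X-M|_2\ge\delta)\to1$ for every choice of minimizer.*
3. *If $E$ is not connected, the conclusion of part 2 holds for some choice of minimizer.*

Thus all minimizers are consistent if and only if the pattern is connected and satisfies Hall's condition. No margin in (H) and no spectral gap is needed. Both theorems are proved in Appendix C.

### 3.3 Weighting schemes satisfying Assumption 3

Let $\hat w_i$ be the number of observations in row $i$ divided by the average number per row, and define $\hat w'_j$ likewise for columns. A *degree rule* sets $c_i=\phi(\hat w_i)$ and $c'_j=\psi(\hat w'_j)$ for continuous functions $\phi,\psi:(0,\infty)\to(0,\infty)$. Empty rows and columns receive any positive weight. This class contains unit weights, the frequency weights of [18] and their powers, and the smoothed weights of [13].

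**Lemma 1.** *Suppose that Assumption 2 holds with $w,w'$ bounded away from zero. Then every degree rule meets the condition on the weights in Assumption 3, with $c=\phi\circ w$ and $c'=\psi\circ w'$.*

**Theorem 6.** *Consider all models satisfying Assumptions 1–3 in which $E$ is connected and $w,w'$ are bounded away from zero. A degree rule gives $|\widehat X-M|_2=o_p(1)$ in all of these models if and only if $\phi(t)$ and $\psi(t)$ are both proportional to $t$.*

Frequency weights therefore recover the whole matrix under non-product sampling, including entries which have no chance of being observed. Smoothing them, which protects the risk under the sampling distribution [13], loses this property on some patterns.

#### 3.3.1 An illustrating example

Under staggered adoption, $y_j$ is a time and $x_i$ is the last time at which unit $i$ is untreated. Units which are never treated have $x_i=1$.

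**Theorem 7.** *Suppose that Assumptions 1–3 hold with unit weights, $E=\{y\le x\}$ and $\nu$ uniform. Let $\mu$ have distribution function $F$, with $F(0)=0$ and $F(y)<1$ for $y<1$. Let $\gamma$ be the left derivative of the least concave majorant of $F$ on $[0,1]$. Then the nuclear norm convergence in Theorem 4 holds with*

$$
R(x,y)=\sqrt{\gamma(y)/\gamma(x)}\quad\text{for }y>x .
$$

*The estimator is consistent if and only if $F(y)\le y$ for all $y$.*

For $F(y)=\sqrt y$, the missing entries are multiplied by $(x/y)^{1/4}$. If a fraction $\pi$ of the units adopt at time $t$ and the others never do, the missing block is multiplied by

$$
\min\Big\{1,\ \sqrt{\frac{(1-\pi)\,t}{\pi\,(1-t)}}\Big\}.
$$

This equals $1/9$ when $\pi=0.9$ and $t=0.1$. Proofs for this subsection are in Appendix D.

**Remark 2.** The error bound in [2] (equation (5.2) of the preprint) tends to zero whenever the rank is fixed, $m\asymp n$, and each unit has a fixed positive probability of never being treated. Such a bound needs a further condition.

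To see this, take the all-ones matrix, no noise, $\pi=0.9$ and $t=0.1$. The completion $X^*$ from Theorem 2 has entries in $(0,1]$, so it meets the entrywise constraint used in [2]. It fits the data exactly and has $|X^*|_*=2\sqrt{0.09}+o_p(1)$. Hence $|\widehat X|_*\le0.6+o_p(1)$ for every $\lambda>0$. Comparing operator norms gives $|\widehat X-M|_2\ge0.4-o_p(1)$.

## 4 Conclusion

In this paper we have reduced the limiting problem of nuclear norm matrix completion to an isotonic regression. This gives the bias of the estimator on linked entries, a criterion for consistency on every pattern, and a characterization of frequency weights.

Our results have several limitations. They give no rate of convergence, and they concern global minimizers of (1) with a penalty which dominates the noise level. We do not determine which population solution is selected on entries that are not linked. Finally, when the factors depend on the pattern, our formulas cover only matrices of rank one and staircase patterns.

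## A Proof of Proposition 1

Put $\alpha=a^{-1/2}$ and $\beta=b^{1/2}$. Problem (5) asks for the point of least norm in

$$
\{(\alpha,\beta)\in L^2(p)\oplus L^2(q):\ \alpha,\beta\ge0,\ \ \alpha(x)\beta(y)\ge1\text{ a.e. on }E\}.
$$

This set is convex and contains $(1,1)$. It is closed, as $L^2$ convergence gives almost everywhere convergence along a subsequence. Hence it has a unique point of least norm. Almost every section of $E$ has positive measure, so $\alpha$ and $\beta$ are positive almost everywhere.

For part 1, replacing $a$ by the stated essential infimum preserves feasibility and does not increase the objective. By uniqueness it leaves $a$ unchanged. The argument for $b$ is the same.

For part 2, let $(S,T)$ be closed. Then $(a+\epsilon\mathbf 1_S,\ b+\epsilon\mathbf 1_T)$ is feasible for all $\epsilon>0$, so optimality gives $\int_S\{a(a+\epsilon)\}^{-1}dp\le q(T)$. By monotone convergence,

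$$
\int_S a^{-2}\,dp\le q(T).\tag{7}
$$

This applies to the closed pairs $(S_t,T_t)=(\{a>t\},\{b>t\})$. Optimality under a common rescaling of $a$ and $b$ gives $\int a^{-1}dp=\int b\,dq$, that is,

$$
\int_0^\infty\!\!\int_{S_t}a^{-2}\,dp\,dt=\int_0^\infty q(T_t)\,dt .
$$

So (7) is an equality at $(S_t,T_t)$ for almost every $t$, and by right continuity for every $t>0$. For any closed pair, it follows that

$$
p(S)-t^2q(T)\le\int_S\Big(1-\frac{t^2}{a^2}\Big)dp\le\int_{S_t}\Big(1-\frac{t^2}{a^2}\Big)dp=p(S_t)-t^2q(T_t).
$$

For part 3, the pair $(1,1)$ is feasible and has objective $1$. If (H) holds, integrating $p(S_t)\le q(T_t)$ gives $\int a\,dp\le\int b\,dq$. Hence $J^*\ge\frac12\int(a^{-1}+a)\,dp\ge1$, and $(1,1)$ is the solution. Conversely, if $J^*=1$ then $(1,1)$ is the solution, and (7) is (H). ∎

## B Proof of Theorems 1–3

We use the following standard fact for matrices and kernels. The norm $\|X\|_*$ is the minimum of $\frac12(\|f\|_{L^2}^2+\|g\|_{L^2}^2)$ over factorizations $X=\langle f,g\rangle$ through a separable Hilbert space. The singular value decomposition attains the minimum with $\|f\|_{L^2}=\|g\|_{L^2}$.

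**Lemma 2.** *Let $f,g$ be square integrable maps into a separable real or complex Hilbert space, with $\langle f(x),g(y)\rangle=1$ almost everywhere on $E$. Then*

$$
Q(f,g):=\frac12\int\|f\|^2dp+\frac12\int\|g\|^2dq\ \ge\ J^* .
$$

*Equality is attained by real maps with $\langle f,g\rangle=R$. Whenever equality holds, $\langle f,g\rangle=R$ almost everywhere on $\Lambda$. If in addition $E$ is connected and (H) holds, then $\langle f,g\rangle=1$ almost everywhere.*

*Proof.* By the Cauchy–Schwarz inequality, $(\|f\|^{-2},\|g\|^2)$ is feasible for (5), which gives the bound. The maps $f(x)=a(x)^{-1}\mathbf 1_{[0,a(x)]}$ and $g(y)=\mathbf 1_{[0,b(y)]}$ attain it and have inner product $R$.

Suppose that equality holds. By uniqueness in (5), $e=\sqrt a\,f$ and $e'=g/\sqrt b$ are unit vectors almost everywhere. Define

$$
\Gamma(x,y)=\sqrt{a(x)/b(y)}\;R(x,y)=\exp\big(-\tfrac12|\log a(x)-\log b(y)|\big).
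$$

Then $\langle e,e'\rangle=\Gamma$ on $E$ outside a null set $N$, and we must extend this identity to $\Lambda$.

By Fubini's theorem, for almost every $(x,y)$ and every $L\ge1$, almost every choice of intermediate points has no step in $N$. Fix such a pair in $\Lambda\setminus E$, together with its $L$. For $\epsilon>0$, choose a walk avoiding $N$ whose steps are all $\epsilon$-tight, except possibly one step $(x',y')$.

Across an $\epsilon$-tight step,

$$
\|e-e'\|^2\le2-2(1+\epsilon)^{-1/2}\le\epsilon,\qquad|\log a-\log b|\le\epsilon .
$$

One endpoint of the step $(x',y')$ is joined to $x$ by tight steps, and the other is joined to $y$. These two parts have $2L$ steps in total. The order of the endpoints does not matter, because $\Gamma$ is real and symmetric in $a$ and $b$. Therefore

$$
|\langle e(x),e'(y)\rangle-\Gamma(x',y')|\le2L\sqrt\epsilon,\qquad|\Gamma(x',y')-\Gamma(x,y)|\le L\epsilon .
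$$

Letting $\epsilon\to0$ proves the identity at $(x,y)$.

Finally, under (H) we have $a=b=1$, so $e(x)=e'(y)$ almost everywhere on $E$. For any Borel set $B$, the pair $(e^{-1}(B),e'^{-1}(B))$ and the pair of complements are both closed. If $E$ is connected, the law of $e$ therefore takes only the values $0$ and $1$. By separability $e$ is almost everywhere constant, and $e'$ equals the same constant. ∎

*Proof of Theorem 1.* Let $K=\sum_k\sigma_k\varphi_k\otimes\chi_k$ be the singular value decomposition, with $\sigma_k>0$. Take the tensor product of the corresponding factorization of $K$ with the factorization of $R$ in Lemma 2. This gives $\|RK\|_*\le J^*\|K\|_*$, and $RK$ is feasible.

Now let $X=\langle f,g\rangle$ be feasible, with a factorization attaining $\|X\|_*$. Set

$$
f_k(x)=\sigma_k^{-1/2}\,\mathbb E[f(x,u_1)\varphi_k(u_1)],\qquad g_k(y)=\sigma_k^{-1/2}\,\mathbb E[g(y,v_1)\chi_k(v_1)].
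$$

Feasibility gives $\langle f_k(x),g_l(y)\rangle=\delta_{kl}$ almost everywhere on $E$. By Bessel's inequality and Lemma 2,

$$
\|X\|_*\ge\sum_k\sigma_kQ(f_k,g_k)\ge J^*\|K\|_* .
$$

This proves the first claim.

If $X$ is a solution, both inequalities are equalities. Hence $f=\sum_k\sigma_k^{1/2}\varphi_kf_k$, $g=\sum_k\sigma_k^{1/2}\chi_kg_k$, and $Q(f_k,g_k)=J^*$ for all $k$.

For a finitely supported complex unit vector $z$, put $f_z=\sum_kz_kf_k$ and $g_z=\sum_kz_kg_k$ in the complexified space. These have inner product $1$ almost everywhere on $E$. By Lemma 2, the Hermitian form $Q(f_z,g_z)-J^*\|z\|^2$ is positive semidefinite. Its diagonal is zero, so it vanishes identically. Lemma 2 then gives $\langle f_z,g_z\rangle=R$ almost everywhere on $\Lambda$.

Apply this to the coordinate vectors, and to the vectors with entries $(1,1)/\sqrt2$ or $(1,\mathrm i)/\sqrt2$ in positions $k,l$. We obtain $\langle f_k,g_l\rangle=R\,\delta_{kl}$, and hence $X=RK$, almost everywhere on $\Lambda$. When $E$ is connected and (H) holds, the last part of Lemma 2 gives $X=K$ almost everywhere in the same way. ∎

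*Proof of Theorem 2.* Write $X_{ij}=u_iv_jZ_{ij}$. The nuclear norm of $X$ is that of the kernel $Z$ under $p$ and $q$, and the constraint is $Z=1$ on $\Omega$. Lemma 2 gives the optimality of $X^*$, its norm, and the agreement of all minimizers on linked entries.

By part 1 of Proposition 1, $a$ and $b$ take the same set of values. The matrix $(\min(s,t))$ indexed by these values is positive definite, being the Gram matrix of the linearly independent functions $\mathbf 1_{[0,s]}$. This gives the rank of $X^*$.

For the last claim, consider the connected components of the graph of observed entries with $a_i=b_j$. Each component has a *level*, which is the common value of $a$ and $b$ on it. Distinct components joined by an observed entry have different levels.

Let $\Gamma_0$ be the positive definite matrix $(\min(s,t)/\sqrt{st})$ indexed by the distinct levels, and take $0<\eta<\lambda_{\min}(\Gamma_0)$. For components $C,C'$ with levels $s,t$, define

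$$
G_{CC'}=(\Gamma_0-\eta I)_{st}+\eta\,\mathbf 1\{C=C'\}.
$$

Then $G\succ0$, its diagonal entries are one, and it agrees with $\Gamma_0$ on components of different levels. Choose unit vectors $e_C$ with Gram matrix $G$. Put $f_i=e_C/\sqrt{a_i}$ for rows in $C$, and $g_j=\sqrt{b_j}\,e_C$ for columns in $C$. This factorization is feasible and has cost $J^*$.

If $(i,j)$ is not linked, its row and column lie in distinct components which no observed entry joins. A small symmetric perturbation of the corresponding entry of $G$ preserves positive definiteness, feasibility and cost, and it changes $X_{ij}$. ∎

*Proof of Theorem 3.* Given a chain $(B_j)$, set $B_{n+1}=0$. Let $\Phi_s$ be the block column matrix whose $k$-th block is $(B_k-B_{k+1})^{1/2}\mathbf 1\{k\ge s\}$. Then $\Phi_s^\top\Phi_t=B_{\max(s,t)}$. The embeddings

$$
f_i=\Phi_{t_i}B_{t_i}^{-1}u_i,\qquad g_j=\Phi_jv_j\tag{8}
$$

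give the matrix in the statement, which equals $M$ on $\Omega$. Their cost is the objective in (6).

Conversely, let $(f_i),(g_j)$ be any embeddings which fit $M$ on $\Omega$. The columns $j\le\min_it_i$ are fully observed, and their factors span $\mathbb R^r$. Taking linear combinations of their embeddings gives a linear map $\Phi$ with $\langle f_i,\Phi v\rangle=u_i^\top v$ for all $i$ and all $v\in\mathbb R^r$.

Let $\Pi_s$ be the orthogonal projection onto $\mathrm{span}\{f_i:t_i\ge s\}$. Put $\Phi_s=\Pi_s\Phi$ and $B_s=\Phi_s^\top\Phi_s$. The projections decrease with $s$, so the $B_s$ decrease and $\Phi_s^\top\Phi_t=B_{\max(s,t)}$. We have $\Phi_s^\top f_i=u_i$ whenever $t_i\ge s$. The rows with $t_i=n$ then show that $\Phi_s^\top$ is onto, so $B_s\succ0$.

The vector $g_j-\Phi v_j$ is orthogonal to every $f_i$ with $t_i\ge j$, so $\Pi_jg_j=\Phi_jv_j$. Together with $\Phi_{t_i}^\top f_i=u_i$, this yields

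$$
\|g_j\|^2\ge v_j^\top B_jv_j,\qquad\|f_i\|^2\ge u_i^\top B_{t_i}^{-1}u_i ,
$$

with equality throughout exactly when (8) holds. Applying this to an optimal factorization of any minimizer shows that the two minima are equal, that (6) is attained, and that the minimizer has the stated form. ∎

## C Proof of Theorems 4 and 5

Write $\xi_i=(x_i,u_i)$ and $\zeta_j=(y_j,v_j)$. In this appendix, norms of kernels are taken under the laws of $\xi_1$ and $\zeta_1$. For a kernel $Z$, let $Z^{(n)}=(Z(\xi_i,\zeta_j))_{ij}$. We identify $\Omega$ with its indicator matrix, and put

$$
\tau=J^*\|K\|_*,\qquad Z^*=\sqrt{c\,c'}\,RK,\qquad\widehat Z_{ij}=\sqrt{c(x_i)c'(y_j)}\;\widehat X_{ij}.
$$

By Theorem 1, $\tau=\|Z^*\|_*$ is the least nuclear norm of a kernel equal to $Z^*$ on $E$. Every kernel which attains this minimum equals $Z^*$ on $\Lambda$.

Assumption 3 gives $P(\widehat X)=(1+o_p(1))|\widehat Z|_*$. For a fixed kernel $Z$ of finite nuclear norm, the law of large numbers applied to an optimal factorization gives

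$$
|Z^{(n)}|_*\le\|Z\|_*+o_p(1).\tag{9}
$$

### C.1 Two spectral bounds

We use [4, Corollary 3.3], applied to the symmetric dilation. Let $B$ be a fixed matrix with entries in $[-1,1]$, and let $\eta$ have independent, centered, uniformly sub-Gaussian entries. Then the entrywise product satisfies

$$
\mathbb E\|B\circ\eta\|_{\rm op}\le C\Big(\max_i\|B_{i\cdot}\|+\max_j\|B_{\cdot j}\|+\sqrt{\log(m+n)}\Big).
$$

By the Chernoff bound and $D\gg\log(m+n)$, the expected maximum degree of $\Omega$ is $O(\rho\max(m,n))$. Let $\varepsilon_{ij}$ be $Y_{ij}$ minus its conditional mean given the factors. Apply the inequality conditionally with $B=\Omega$, first to $\varepsilon$, and then to independent signs after symmetrizing $\Omega$ given the types. This gives

$$
\frac{\|\Omega\circ\varepsilon\|_{\rm op}+\|\Omega-\rho W^{(n)}\|_{\rm op}}{\rho\sqrt{mn}}=O_p(D^{-1/2}).\tag{10}
$$

We also note that $|\Omega|/(\rho mn)\to1$ in probability.

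### C.2 Comparing with the explicit solution

Fix $\eta>0$. There is a nondecreasing positive function $h$ with finitely many values such that $(h\circ a,h\circ b)$ has objective at most $J^*+\eta$ in (5). To construct it, clip to a large compact interval, using dominated convergence, and then round to a fine grid. The new pair is feasible because $h$ is nondecreasing. Let

$$
X^\circ_{ij}=M_{ij}\min\{1,\ h(b(y_j))/h(a(x_i))\}.
$$

Almost surely $X^\circ=M$ on $\Omega$. If $r<\infty$, the rank of $X^\circ$ is at most $r$ times the number of values of $h$. In either case of Assumption 3, an optimal factorization of $X^\circ$ is therefore available in (1) for large $n$. By (3) and (9),

$$
P(X^\circ)\le(J^*+\eta)\|K\|_*+o_p(1).
$$

For both losses there is a constant $\kappa>0$ such that, for all real $z$,

$$
\ell(M_{ij}+z,Y_{ij})-\ell(M_{ij},Y_{ij})\ge\kappa\min(z^2,|z|)-\varepsilon_{ij}z .
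$$

In case b), this follows from strong convexity on a bounded interval and convexity outside it. Put $V=\widehat X-X^\circ$. Optimality of $\widehat X$ gives

$$
\frac\kappa{\rho mn}\sum_{\Omega}\min(V_{ij}^2,|V_{ij}|)+\lambda P(\widehat X)\le\lambda P(X^\circ)+\frac{\langle\Omega\circ\varepsilon,V\rangle}{\rho mn}.
$$

By (10), the lower bound on the weights and $\lambda\sqrt D\to\infty$, the last term is at most $o_p(\lambda)\{P(\widehat X)+P(X^\circ)\}$. Hence $P(\widehat X)\le(J^*+\eta)\|K\|_*+o_p(1)$, and the first term on the left is $O_p(\lambda)=o_p(1)$.

Now $\eta$ is arbitrary, and $|z|\le\delta+\min(z^2,|z|)/\delta$ for each $\delta\in(0,1)$. Writing $\Delta=\widehat Z-Z^{*(n)}$, we conclude that

$$
|\widehat Z|_*\le\tau+o_p(1),\qquad\frac1{\rho mn}\sum_\Omega|\Delta_{ij}|=o_p(1).\tag{11}
$$

### C.3 Passing to the limit

**Lemma 3.** *Let $Z$ be a matrix or trace class operator, and let $\Pi,\Pi'$ be orthogonal projections. Put $z=\|Z\|_*$ and $z'=\|\Pi Z\Pi'\|_*$. Then $\|Z-\Pi Z\Pi'\|_*\le2\sqrt{z(z-z')}$.*

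*Proof.* Write $Z=FG^\top$ with $\|F\|_F^2=\|G\|_F^2=z$. Since $2z'\le\|\Pi F\|_F^2+\|\Pi'G\|_F^2$, we have

$$
\|F-\Pi F\|_F^2+\|G-\Pi'G\|_F^2\le2(z-z').
$$

The result follows from $Z-\Pi Z\Pi'=(F-\Pi F)G^\top+\Pi F(G-\Pi'G)^\top$ and the Cauchy–Schwarz inequality. ∎

*Proof of Theorem 4.* Choose refining finite partitions of the ranges of $\xi_1$ and $\zeta_1$ which generate their Borel $\sigma$-algebras, and discard null cells. Let $\mathcal A_k$ denote averaging over products of cells at stage $k$, both for kernels and for sampled matrices. In both cases it has the form $Z\mapsto\Pi Z\Pi'$. For a fixed kernel $Z$ of finite nuclear norm, martingale convergence of its factors gives $\|\mathcal A_kZ-Z\|_*\to0$.

We use only countably many limits in probability. These are (9) for $Z^*$, (10), (11), and the laws of large numbers for

- the cell frequencies,
- the block averages of $Z^*$ and $\mathbf 1_\Lambda$, and
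- the averages of $(W-\mathcal A_kW)^2$.

Every subsequence has a further subsequence along which all of them hold almost surely. Fix an outcome for which they hold. It suffices to show that every subsequence of the resulting deterministic sequence has a further subsequence on which the conclusions hold.

**Step 1: Constructing a limit.** Each block average of $\widehat Z$ is bounded in $n$, because $|\widehat Z|_2\le\tau+o(1)$. By diagonal extraction we may assume that all of them converge. Their limits define step kernels $Z_k$ with

$$
\mathcal A_kZ_l=Z_k\quad(l\ge k),\qquad\|Z_k\|_*=\lim_n|\mathcal A_k\widehat Z|_*\le\tau .
$$

These norms increase with $k$, so Lemma 3 shows that $(Z_k)$ is Cauchy in nuclear norm. Its limit $Z$ satisfies $\mathcal A_kZ=Z_k$ and $\|Z\|_*\le\tau$.

**Step 2: The limit is a population solution.** Fix a product of cells $A\times B$, and let $\Delta^{AB}$ be $\Delta$ with its entries outside this block set to zero. Then $|\Delta^{AB}|_*\le2\tau+o(1)$. By (10) and (11),

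$$
\frac{|\langle W^{(n)},\Delta^{AB}\rangle|}{mn}\le\frac1{\rho mn}\sum_\Omega|\Delta_{ij}|+\frac{\|\Omega-\rho W^{(n)}\|_{\rm op}}{\rho\sqrt{mn}}\,|\Delta^{AB}|_*\to0 .
$$

Replacing $W$ by $\mathcal A_kW$ changes the left side by at most $2\tau\|W-\mathcal A_kW\|_{L^2}+o(1)$. For large $k$, the new expression is a finite combination of block averages of $\Delta$. Taking its limit gives

$$
\Big|\int_{A\times B}(\mathcal A_kW)(Z-Z^*)\Big|\le2\tau\|W-\mathcal A_kW\|_{L^2}.
$$

Letting $k\to\infty$, the integral of $W(Z-Z^*)$ vanishes on every product of cells. Thus $Z=Z^*$ almost everywhere on $E$. By Theorem 1, $\|Z\|_*=\tau$ and $Z=Z^*$ almost everywhere on $\Lambda$.

Since $\liminf_n|\widehat Z|_*\ge\|Z_k\|_*$ for all $k$, we also get $|\widehat Z|_*\to\tau$. This proves the claim about $P(\widehat X)$.

**Step 3: Convergence in norm.** Both $\|\mathcal A_kZ\|_*$ and $\|\mathcal A_kZ^*\|_*$ tend to $\tau$. Applying Lemma 3 to $\widehat Z$ and to $Z^{*(n)}$ therefore gives

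$$
\lim_{k\to\infty}\limsup_n|\Delta-\mathcal A_k\Delta|_*=0 .
$$

For fixed $k$, we have

$$
|\mathbf 1_\Lambda^{(n)}\circ\mathcal A_k\Delta|_2\to\|\mathbf 1_\Lambda\,\mathcal A_k(Z-Z^*)\|_{L^2}.
$$

As $k\to\infty$, the right side tends to $\|\mathbf 1_\Lambda(Z-Z^*)\|_{L^2}=0$. Hence $|\mathbf 1_\Lambda^{(n)}\circ\Delta|_2\to0$.

If (4) has only one solution, in particular if almost every pair is linked, then $Z=Z^*$. In this case $|\mathcal A_k\Delta|_*\to0$ for each $k$, and so $|\Delta|_*\to0$. Since $c$ and $c'$ are bounded below, the weights can be removed from both conclusions.

**Step 4: Nested patterns.** Let $(x,y)\notin E$, with $x$ and $y$ satisfying part 1 of Proposition 1. For each $\epsilon>0$, the points $y'$ for which $(x,y')$ is $\epsilon$-tight form a set of positive measure. The same holds for the points $x'$ for which $(x',y)$ is $\epsilon$-tight.

The section of such an $x'$ contains $y$, while that of $x$ does not. By nestedness the former contains the latter, so $(x',y')\in E$. The walks $x,y',x',y$ show that $(x,y)$ is linked. ∎

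### C.4 Proof of Theorem 5

For part 1, Theorem 1 shows that $K$ is the only solution of (4). Step 3 above then gives $|\widehat X-M|_*=o_p(1)$.

For part 2, let $H=\sqrt{c\,c'}\,K$. By Proposition 1, $\|H\|_*=\|K\|_*>\tau$. Choose $k$ with $\delta_0:=\|\mathcal A_kH\|_*-\tau>0$. By (11) and the law of large numbers,

$$
|\mathcal A_k(H^{(n)}-\widehat Z)|_*\ge\delta_0-o_p(1).
$$

This matrix has rank at most the number $L_k$ of row cells, and averaging does not increase the Frobenius norm. Hence $|H^{(n)}-\widehat Z|_2\ge\delta_0/\sqrt{L_k}-o_p(1)$. The claim follows because $c$ and $c'$ are bounded above.

For part 3, let $(S,T)$ and $(S^c,T^c)$ be closed, with $0<\mu(S)<1$. As the degrees are positive, $\nu(T^c)>0$. Negate the embeddings of the rows with types in $S$ and of the columns with types in $T$. Almost surely this gives another minimizer of (1), whose entries on $S\times T^c$ have the opposite sign. By the parallelogram law, the worse of the two minimizers satisfies

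$$
|\widehat X-M|_2^2\ge\mu(S)\,\nu(T^c)\,\mathbb E[M_{11}^2]-o_p(1).\qquad∎
$$

## D Proof of results in Section 3.3

*Proof of Lemma 1.* Given $x_i$, the number of observations in row $i$ is binomial with parameters $n$ and $\rho w(x_i)$. The Chernoff bound, a union bound and $|\Omega|/(\rho mn)\to1$ give $\max_i|\hat w_i-w(x_i)|=o_p(1)$. The same holds for columns. The result follows because $\phi$ and $\psi$ are positive and uniformly continuous on compact subsets of $(0,\infty)$. ∎

*Proof of Theorem 6.* If $\phi(t)$ and $\psi(t)$ are proportional to $t$, then $p$ and $q$ are the marginals of $W\,d\mu\,d\nu$. For a closed pair,

$$
p(S)=\int_{S\times T}W\,d\mu\,d\nu\le q(T).
$$

So (H) holds, and Theorem 5 gives consistency.

Conversely, suppose that the rule is consistent in all the stated models. By Theorem 5, (H) holds in each of them. Take $\mu$ and $\nu$ uniform, and fix $s,\pi\in(0,1)$. Split the row types into sets $S_1,S_2$ of measures $s,1-s$, and the column types into sets $T_1,T_2$ of measures $\pi,1-\pi$. Let $W_0$ spread mass $\pi$ uniformly on $S_1\times T_1$, and mass $1-\pi$ uniformly on $S_2\times T_2$. Its column degrees are all $1$, and its row degrees are

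$$
t_1=\pi/s,\qquad t_2=(1-\pi)/(1-s).
$$

Mix $W_0$ with mass $\eta>0$ spread uniformly on $S_2\times T_1$. The resulting pattern is connected and $(S_1,T_1)$ is closed, so $p(S_1)\le q(T_1)$. Placing the extra mass on $S_1\times T_2$ instead gives the reverse inequality. Letting $\eta\to0$ and using continuity, we obtain

$$
\frac{s\,\phi(t_1)}{s\,\phi(t_1)+(1-s)\,\phi(t_2)}=\pi,\qquad\text{that is,}\qquad\frac{\phi(t_1)}{t_1}=\frac{\phi(t_2)}{t_2}.
$$

Every pair $t_1>1>t_2>0$ arises from some $s$ and $\pi$. Hence $\phi(t)/t$ is constant for $t\ne1$, and by continuity everywhere. Exchanging rows and columns gives the same conclusion for $\psi$. ∎

*Proof of Theorem 7.* The pattern is nested, so Theorem 4 gives convergence in nuclear norm. It remains to find $a$ and $b$.

Let $(S,T)$ be closed, and let $s$ be the $\mu$-essential supremum of $S$, with $s=0$ if $S$ is null. Up to null sets, $S\subseteq[0,s]\subseteq T$. Therefore

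$$
p(S)-t^2q(T)\le F(s)-t^2s ,
$$

with equality exactly when both sets equal $[0,s]$ up to null sets. The pair $([0,s],[0,s])$ is itself closed. By part 2 of Proposition 1, both $\{a>t\}$ and $\{b>t\}$ thus equal $[0,s_t]$ up to null sets, for some maximizer $s_t$ of $F(s)-t^2s$.

The line of slope $t^2$ through $(s_t,F(s_t))$ lies above $F$, so it supports the least concave majorant at $s_t$. It follows that $\gamma\ge t^2$ on $(0,s_t]$ and $\gamma\le t^2$ on $(s_t,1]$. Using this for all rational $t>0$ gives $a=\sqrt\gamma$ almost everywhere under $\mu$, and $b=\sqrt\gamma$ almost everywhere under $\nu$. Since $\gamma$ is nonincreasing, this is the stated formula for $R$.

Taking $t=1$ in the last display shows that (H) holds exactly when $F(s)\le s$ for all $s$. In that case $R=1$ and the estimator is consistent. Otherwise it is inconsistent by part 2 of Theorem 5. ∎
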